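\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal N}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\emph{Proof of #1.}}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\large\bf The optimal working correlation for subsampled generalized\\ estimating equations in growing dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Optimal subsampling for generalized estimating equations chooses the sampling probabilities for a given working correlation matrix. We ask which working matrix should be used. The true correlation is optimal for the full data, but in general it is not optimal after subsampling. For the marginal linear model with a growing number of covariates, we find the optimal matrix from a fixed-point equation and give a two-step algorithm that learns it. The algorithm attains the exact local minimax risk over all sequentially adaptive subsampling schemes and all estimators based on the retained subjects. For elliptical errors and separable covariates, the true correlation is optimal only if the error covariance is proportional to the temporal covariance of the covariates. Otherwise the optimal matrix exaggerates the difference between the two. Using the true correlation multiplies the risk by at most $(1+\sqrt\kappa)^2/4$, where $\kappa$ is the largest ratio of variance to squared absolute mean among linear combinations of the errors. This bound is attained for every $\kappa\ge2$.
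\end{abstract}

\section{Introduction}

The generalized estimating equations (GEE) of Liang \& Zeger (1986) fit a marginal mean to repeated measurements by means of a working correlation matrix. Any choice of this matrix gives a consistent estimator, and the usual advice is to choose it as close to the truth as possible. For the full data this advice is a theorem, since the true covariance attains the semiparametric efficiency bound (Chamberlain 1987). Xie \& Yang (2003) developed the asymptotic theory for large clusters, and Wang (2011) for a diverging number of covariates.

When there are very many subjects, the equations can be solved on a weighted subsample. Probabilities that minimize the asymptotic variance were obtained by Wang et al.\ (2018) for logistic regression, by Ting \& Brochu (2018) for a general influence function, and by Yu et al.\ (2022) for quasi-likelihood. Wang \& Xi (2026) give a second-order theory. For longitudinal data, see Wang et al.\ (2023), Han \& Fu (2023) and Li et al.\ (2026). Our starting point is Li et al.\ (2025), who derive A- and L-optimal Poisson probabilities for GEE with $p$ covariates and expected subsample size $r$, where $p^3=o(r)$.

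In these papers the probabilities are optimized for a given estimating equation. But the optimal probabilities depend on the residuals, so sampling changes the covariance that the working matrix is meant to undo. It is then no longer clear that the true correlation is the right target. We settle this question for the marginal linear model, which is the model of the simulations and data analysis of Li et al.\ (2025). The results are as follows.
\begin{itemize}
\item[(i)] We give a fixed-point equation for the jointly optimal working matrix and probabilities. Even for Gaussian errors, its solution is in general not the true correlation (Theorems \ref{fix} and \ref{sep}).
\item[(ii)] We give a sharp bound on the loss from using the true correlation. The loss can be arbitrarily large (Theorem \ref{price}).
\item[(iii)] We show that a two-step algorithm attains the joint optimum when $p=o(r)$. Under a mild further growth condition, no adaptive subsampling scheme combined with any estimator does better in the local minimax sense (Theorems \ref{alg} and \ref{minimax}).
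\end{itemize}

Several ingredients have precedents. For \emph{given} informative probabilities, the best weighted estimating equation is known to depend on those probabilities (Robins et al.\ 1994; Kim \& Skinner 2013). Chiba \& Morikawa (2026) optimize non-informative survey designs for a scalar target in a semiparametric model. Kolossov et al.\ (2023) optimize weights and probabilities that do not use the responses. Our fixed-point equation resembles the one for Lewis weights (Lewis 1978; Cohen \& Peng 2015), and we prove its optimality by duality, in the manner of Kiefer \& Wolfowitz (1960). The lower bound uses the van Trees argument (Gill \& Levit 1995) with the score projected on the recorded data, as in Barnes et al.\ (2020). We know of no earlier determination of the optimal working matrix, or of the minimax risk, for response-dependent subsampling of GEE.

Section 2 gives the risk for a general working matrix. Section 3 contains the main results, and Section 4 works out two examples exactly. All proofs are in the Appendix.

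\section{Poisson subsampling with a general working matrix}

\subsection{Generalized estimating equations}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Here $Y\in\mathbb R^m$ holds the responses of one subject, $X$ is the $m\times p$ covariate matrix, and $m\ge2$ is fixed. Under a reference law $P_0$ we have $Y=X\beta_0+\eps$, where $\eps$ is independent of $X$ and has mean zero and covariance $R_0$. The symbol $E$ without a subscript refers to $P_0$, and $\|\cdot\|$ is the Euclidean or spectral norm.

A working matrix is any positive definite $m\times m$ matrix $R$. Its scale is irrelevant, and we do not force its diagonal to be constant. By ``using the true correlation'' we mean $R\propto R_0$. Define
\[
H_R=E(X^TR^{-1}X),\qquad \psi_R=H_R^{-1}X^TR^{-1}\eps,\qquad K_R=R^{-1}E(XH_R^{-2}X^T)R^{-1}.
\]
Thus $\psi_R$ is the influence function of the GEE estimator. Put $a_R(e)=(e^TK_Re)^{1/2}$, so that $a_R(\eps)^2=E(\|\psi_R\|^2\mid\eps)$. The central quantities of the paper are
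\begin{equation}
\Phi(R)=\{Ea_R(\eps)\}^2,\qquad \Phi_*=\inf_{R\succ0}\Phi(R),\qquad
\kappa=\sup_{v\ne0}\frac{E(v^T\eps)^2}{(E|v^T\eps|)^2}.
\end{equation}

The marginal model specifies only the conditional mean. We therefore assess procedures on the neighbourhoods
\[
\cN(\tau)=\{P:\ dP/dP_0\le1+\tau,\ \ E_P(Y\mid X)=X\beta_P\text{ for some }\beta_P\}.
\]
Under $P\in\cN(\tau)$ the errors may depend on the covariates. Under every law, $\eps$ denotes $Y-X\beta_0$.

\subsection{Poisson subsampling algorithm}

Fix $\rho\in(0,1)$. Let $r_1$ be a pilot size with $p=o(r_1)$ and $r_1=o(r)$, and put $n'=n-r_1$.

\paragraph{Algorithm 1} Weighted GEE on a Poisson subsample.
\begin{itemize}
\item \textbf{Step 1:} From the first $r_1$ subjects, compute a working matrix $\hat R$ and a function $\hat w(x,y)\ge\rho$.
\item \textbf{Step 2:} For $i>r_1$, draw independent $\delta_i\sim\mathrm{Bernoulli}(\pi_i)$ with $\pi_i=\min\{1,r\hat w(X_i,Y_i)/n'\}$. Let $\hat\beta$ solve
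\[
\sum_{i>r_1}\frac{\delta_i}{\pi_i}X_i^T\hat R^{-1}(Y_i-X_i\beta)=0 .
\]
\end{itemize}

We assume the following conditions throughout.
\begin{itemize}
\item[(C1)] For constants $b_1,b_2>0$ and all unit vectors $v$, $E\|Xv\|^2\ge b_1$ and $E\exp(\|Xv\|^2/b_2)\le2$.
\item[(C2)] $\sup_BE\|XBX^T-E(XBX^T)\|=o(p)$, where $B$ ranges over nonrandom symmetric $p\times p$ matrices with $\|B\|\le1$.
\item[(C3)] The law of $\eps$ does not depend on $n$, $R_0\succ0$, and $E\|\eps\|^4<\infty$.
\item[(C4)] $p\to\infty$, $p=o(r)$ and $r=o(n)$.
\end{itemize}

Condition (C2) is a law of large numbers across covariates, and it is through (C2) that the growing dimension helps. Suppose that $\operatorname{vec}(X)=\mu+\Lambda\xi$, where $\|\mu\|$ and $\|\Lambda\|$ are bounded and $\xi$ has independent, standardized, uniformly sub-Gaussian entries. Then the exponential bound in (C1) holds. So does (C2), because the entries of $XBX^T$ have variance $O(p)$. This allows an intercept, baseline covariates and serially correlated covariates. Condition (C3) allows skewed and discrete errors. The Appendix shows that $\Phi_*\asymp p$ and that $\beta_P$ is unique for small $\tau$.

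\begin{theorem}\label{risk}
Let the data follow $P=P_n\in\cN(\tau_n)$, where $\tau_n\to0$. Suppose that, with probability tending to one, $\hat R$ lies in a fixed compact set of positive definite matrices. Then
\[
r\|\hat\beta-\beta_P\|^2=E\{\|\psi_{\hat R}\|^2/\hat w(X,Y)\}+o_P(p),
\]
where the pilot is held fixed in the expectation. If also $E\hat w\le1+o_P(1)$, the right side is at least $\Phi(\hat R)-o_P(p)$. If $\hat R\to R_0$ in probability, then $\Phi(\hat R)=\Phi(R_0)+o_P(p)$.
\end{theorem}

The condition on $E\hat w$ is the budget constraint. The choice $\hat w=\rho+(1-\rho)a_R(\eps)/Ea_R(\eps)$ makes the expectation at most $\Phi(R)/(1-\rho)$. Hence $\Phi(R)/r$ is the risk of the working matrix $R$ with its optimal probabilities. The proof also shows that $\Phi(R)=(E\|\psi_R\|)^2+o(p)$, which is the population value of the A-optimality criterion of Li et al.\ (2025).

\section{The optimal working matrix}

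\subsection{Joint optimization of the matrix and the probabilities}

Let $w_R=\max(\rho,c_Ra_R)$, with the constant $c_R$ chosen so that $Ew_R(\eps)=1$, and put
\[
\Psi(R)=E\{\eps\eps^T/w_R(\eps)\}.
\]
We use the convention $0/0=0$.

\begin{theorem}\label{fix}
(a) If $R\succ0$ satisfies
\begin{equation}\label{fp}
R\ \propto\ E\frac{\eps\eps^T}{(\eps^TK_R\eps)^{1/2}},
\end{equation}
then $\Phi(R)=\Phi_*$.

(b) The iterates $R^{(0)}=R_0$, $R^{(k+1)}=\Psi(R^{(k)})$ satisfy $R_0/\kappa\preceq R^{(k)}\preceq R_0/\rho$. Every limit point $R$ is a fixed point of $\Psi$ and has $\Phi(R)\le(1-\rho)^{-2}\Phi_*$.
\end{theorem}

Equation \eqref{fp} has a simple reading. In a subsample drawn with $\pi_i\propto a_R(\eps_i)$, the usual estimate $\sum_i\delta_i\pi_i^{-1}\eps_i\eps_i^T$ is unbiased for a multiple of $R_0$. The right side of \eqref{fp} is estimated instead by $\sum_i\delta_i\pi_i^{-2}\eps_i\eps_i^T$. So the weights should be squared when the working matrix is estimated.

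To compare the solution with $R_0$, call the design \emph{separable} if the rows $x_j^T$ of $X$ satisfy $E(x_jx_k^T)=\Gamma_{jk}\Sigma$ for a fixed $m\times m$ matrix $\Gamma\succ0$. Then $H_R=\tr(R^{-1}\Gamma)\Sigma$ and $E(XBX^T)=\tr(B\Sigma)\Gamma$, so
\begin{equation}\label{phisep}
\Phi(R)=\tr(\Sigma^{-1})\left\{\frac{E\|\Gamma^{1/2}R^{-1}\eps\|}{\tr(R^{-1}\Gamma)}\right\}^2 .
\end{equation}
In particular, $\Phi(R_0)/\Phi_*$ does not depend on $n$. We call $\eps$ \emph{elliptical} if the law of $R_0^{-1/2}\eps$ is invariant under orthogonal maps.

\begin{theorem}\label{sep}
Let the design be separable, and let $P_0(v^T\eps=0)=0$ for every $v\ne0$.

(a) $\Phi$ has a minimizer $R_*\succ0$. Up to scale, it is the only minimizer and the only solution of \eqref{fp}.

(b) Let $\eps$ be elliptical. Then $\Gamma^{-1/2}R_0\Gamma^{-1/2}$ and $\Gamma^{-1/2}R_*\Gamma^{-1/2}$ have the same eigenspaces. Their corresponding eigenvalues $\lambda_j$ and $\lambda_j^*$ satisfy
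\[
\lambda_j^*/\lambda_k^*>\lambda_j/\lambda_k\qquad\text{whenever }\lambda_j>\lambda_k .
\]
Consequently $\Phi(R_0)=\Phi_*$ if and only if $R_0\propto\Gamma$.
\end{theorem}

For example, let $\Gamma=I$, and let the errors be Gaussian with exchangeable correlation $\alpha_0>0$. Then the optimal working matrix is exchangeable, and its parameter is strictly larger than $\alpha_0$. The next theorem bounds the cost of ignoring this. It does not need separability.

\begin{theorem}\label{price}
We have
\[
\frac{\Phi(R_0)}{\Phi_*}\le\Big(\frac{1+\sqrt\kappa}{2}\Big)^2 .
\]
For every $\kappa\ge2$, equality holds for some error law and some separable Gaussian design with $m=2$.
\end{theorem}

For Gaussian errors $\kappa=\pi/2$, so the true correlation costs less than $27\%$. For heavy-tailed errors there is no bound that is free of $\kappa$.

\subsection{Two-step algorithm}

A hat on $K_R$, $a_R$, $\Phi$ or $\Psi$ means that the laws of $X$ and $\eps$ are replaced by the empirical laws of the pilot covariates and the pilot residuals.

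\paragraph{Algorithm 2} Subsampling with a learned working matrix.
\begin{itemize}
\item \textbf{Step 1:} On the pilot, compute the least squares estimate $\tilde\beta$ and the residuals $e_i=Y_i-X_i\tilde\beta$. Iterate $\hat\Psi$ from $r_1^{-1}\sum_ie_ie_i^T$, and let $\hat R$ be a limit point. Put
\[
\hat w(x,y)=\rho+(1-\rho)\,\hat a_{\hat R}(y-x\tilde\beta)\big/\hat\Phi(\hat R)^{1/2}.
\]
\item \textbf{Step 2:} Carry out Step 2 of Algorithm 1.
\end{itemize}
The mixture with uniform sampling is that of Ma et al.\ (2015). Each probability depends on the subject only through its $m$ residuals. It therefore costs $O(mp)$ operations, against $O(p^2)$ for a direct evaluation of the A-optimal rule.

\begin{theorem}\label{alg}
Let the data follow $P=P_n\in\cN(\tau_n)$, where $\tau_n\to0$. Then Algorithm 2 retains $r\{1+o_P(1)\}$ subjects, and
\[
r\|\hat\beta-\beta_P\|^2\le\{(1-\rho)^{-3}+o_P(1)\}\,\Phi_* .
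\]
\end{theorem}

\subsection{Minimax optimality}

One might hope to do better with subject-specific working matrices, nonlinear or unweighted estimators, or repeated updating of the probabilities. The following class contains all of these.

A \emph{sequential scheme} visits the subjects in order. Its initial record $\mathcal F_0$ consists of external randomization. At step $i$ it uses $\mathcal F_{i-1}$ to choose a function $\pi_i(\cdot)$ with values in $[0,1]$, and it draws $\delta_i\sim\mathrm{Bernoulli}\{\pi_i(X_i,Y_i)\}$ with fresh randomness. The record $\mathcal F_i$ adds $\delta_i$ to $\mathcal F_{i-1}$, together with $(X_i,Y_i)$ if $\delta_i=1$. An estimator is any $\mathcal F_n$-measurable vector. Define
\[
\mathcal R_n(\tau,M)=\inf\ \sup_{P\in\cN(\tau)}E_P\min\Big\{\frac{r\|\hat\beta-\beta_P\|^2}{\Phi_*},\,M\Big\}.
\]
The infimum is over all estimators and all sequential schemes with $E_P\sum_i\delta_i\le r$ for every $P\in\cN(\tau)$. Both may use knowledge of $P_0$.

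\begin{theorem}\label{minimax}
If $p\min\{p,\log(n/r)\}=o(r)$, then
\[
\lim_{M\to\infty}\lim_{\tau\to0}\liminf_{n\to\infty}\mathcal R_n(\tau,M)
=\lim_{M\to\infty}\lim_{\tau\to0}\limsup_{n\to\infty}\mathcal R_n(\tau,M)=1 .
\]
\end{theorem}

Thus $\Phi_*/r$ is the local minimax risk, and Algorithm 2 approaches it as $\rho\to0$ without knowing $P_0$. A single working matrix is enough for full efficiency, as it is for the full data, but it is a different matrix. By Theorem \ref{risk}, Algorithm 1 with the true correlation misses the minimax risk by at least the factor $\Phi(R_0)/\Phi_*$, whichever probabilities it uses.

Theorem \ref{minimax} does not cover estimators that use sums over the discarded subjects (Su et al.\ 2023), and it does not apply when the response law is known to be parametric (Wang \& Kim 2022). We do not treat nonlinear links. Condition (C2) also excludes covariates with a random scale per subject, such as multivariate $t$ covariates. An independent scale $s>0$ multiplies $E\|\psi_R\|$ by $Es/Es^2$ for every $R$. It therefore leaves the ranking of working matrices under the A-optimality criterion unchanged, but we make no minimax claim in that case.

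\section{Examples}

Both examples have a separable design with $\Gamma=I$. In both, the true correlation matrix is the identity. All values come from \eqref{phisep}, not from simulation.

\paragraph{Errors that rarely change.}
Let $m=2$, $u_1=(1,-1)^T/\sqrt2$, $u_2=(1,1)^T/\sqrt2$ and $0<q\le1/2$. With a fair random sign, let
\begin{equation}\label{ex}
\eps=\pm u_1/\sqrt q\ \text{ with probability }q,\qquad \eps=\pm u_2/\sqrt{1-q}\ \text{ otherwise}.
\end{equation}
Then $R_0=I$. For $W=R^{-1}$,
\[
E\|W\eps\|=\sqrt q\,\|Wu_1\|+\sqrt{1-q}\,\|Wu_2\|\ge\sqrt q\,\tr W .
\]
The ratio of the two sides tends to one when $R$ is exchangeable with parameter tending to one. Table \ref{tab} gives the resulting risks. For small $q$, most of the available gain comes from changing the working matrix.

\begin{table}[ht]
\centering
\caption{Asymptotic risk under \eqref{ex}, in units of $\tr(\Sigma^{-1})/r$.}\label{tab}
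\begin{tabular}{lcccc}
\toprule
Method & Formula & $q=0.2$ & $q=0.1$ & $q=0.02$\\
\midrule
True correlation, uniform sampling & $1/2$ & 0.50 & 0.50 & 0.50\\
True correlation, optimal sampling & $(\sqrt q+\sqrt{1-q})^2/4$ & 0.45 & 0.40 & 0.32\\
Joint optimum & $q$ & 0.20 & 0.10 & 0.02\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Independent rare shocks.}
Let the $m$ errors be independent centred Bernoulli$(q)$ variables, and let $J=\mathbf 1\mathbf 1^T/m$. By convexity and permutation invariance, it suffices to consider $W\propto tJ+I-J$ with $t>0$. Counting the outcomes with no shock or one shock gives, uniformly in $t$,
\[
\frac{E\|W\eps\|}{\tr W}=q\sqrt m\,\frac{t+\sqrt{t^2+m-1}}{t+m-1}+O(q^2).
\]
The last fraction is at least $(m-1)^{-1/2}$, which is its limit as $t\to0$. The true correlation is $t=1$. Hence
\[
\lim_{q\to0}\Phi(R_0)/\Phi_*=(1+m^{-1/2})^2(1-m^{-1}).
\]
For $m=5$, working independence needs about $68\%$ more subjects than a strongly exchangeable working matrix, although the errors are independent.

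\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Write $T(R)=\tr H_R^{-1}$. We omit the argument $\eps$ of $a_R$ and $w$. The constants $c,C>0$ do not depend on $n$, but may depend on $\rho$.

Lemmas \ref{L1} and \ref{L2} use only that $X$ and $\eps$ are independent and that $E(X^TX)$ and $R_0=E(\eps\eps^T)$ are finite and positive definite. They therefore apply also to the product of the two empirical laws in Algorithm 2.

\begin{lemma}\label{L1}
Let $R,S\succ0$.

(a) $\tr(K_RR)=T(R)\le\tr(K_SR)$.

(b) Suppose that $R=E(\eps\eps^T/w)$ for a function $w(\eps)\ge0$ with $Ew=1$. Then $R\succeq R_0/\kappa$ and
\[
\Phi(R)\le E(a_R^2/w)=T(R)\le E(a_Sa_R/w).
\]

(c) $Ea_S^2\le\kappa\Phi(S)$, and $T(R_0)/\kappa\le\Phi_*\le T(R_0)$.
\end{lemma}

\pf{Lemma \ref{L1}}
Put $D_R=H_R^{-1}X^TR^{-1}$. Then $\psi_R=D_R\eps$, $K_R=E(D_R^TD_R)$, and
\begin{equation}\label{orth}
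E\tr(D_SRD_R^T)=\tr\{H_S^{-1}E(X^TS^{-1}X)H_R^{-1}\}=T(R).
\end{equation}
Taking $S=R$ gives the equality in (a). Expanding the square gives $\tr(K_SR)-T(R)=E\|(D_S-D_R)R^{1/2}\|_F^2\ge0$.

In (b), the Cauchy--Schwarz inequality gives $v^TRv\ge(E|v^T\eps|)^2\ge v^TR_0v/\kappa$. It also gives $\Phi(R)\le E(a_R^2/w)=\tr(K_RR)$. By independence, \eqref{orth} reads $T(R)=E(\psi_S^T\psi_R/w)$. Finally, $E(\psi_S^T\psi_R\mid\eps)\le a_Sa_R$.

For (c), let $v_j^T$ be the rows of $K_S^{1/2}$. Jensen's inequality for the Euclidean norm gives
\[
\Phi(S)\ge\sum_j(E|v_j^T\eps|)^2\ge Ea_S^2/\kappa .
\]
By (a), $Ea_S^2=\tr(K_SR_0)\ge T(R_0)$. By (b) with $w=1$, $\Phi(R_0)\le T(R_0)$.
\done

Under (C1) we have $b_1I\preceq E(X^TX)\preceq b_2I$. Hence $T(R)\asymp p$ on compact sets of positive definite matrices, and $\Phi_*\asymp p$.

\begin{lemma}\label{L2}
Let $\omega$ be a function with $\inf\omega>0$ and $E\omega(\eps)=1$. Define $w_R=\max(\rho\omega,c_Ra_R)$ with $Ew_R=1$, and $\Psi(R)=E(\eps\eps^T/w_R)$. Then
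\[
R_0/\kappa\preceq\Psi(R)\preceq R_0/(\rho\inf\omega).
\]
Every limit point of the iterates of $\Psi$ is a fixed point, so fixed points exist. At each fixed point,
\begin{equation}\label{cert}
\Phi_*\le\Phi(R)\le T(R)\le\frac{\Phi_*}{(1-\rho)^2},\qquad
\sup_e\frac{a_R(e)^2}{w_R(e)^2}\le\frac{T(R)}{(1-\rho)^2}.
\end{equation}
\end{lemma}

\pf{Lemma \ref{L2}}
The function $E\max(\rho\omega,ca_R)$ is continuous in $(c,R)$. It is convex and unbounded in $c\ge0$, and it equals $\rho<1$ at $c=0$. Hence $c_R$ is unique and continuous in $R$, and $\Psi$ is continuous by dominated convergence. The bounds on $\Psi(R)$ follow from Lemma \ref{L1}(b) and $w_R\ge\rho\omega$.

Pointwise, $w_R$ is the unique minimizer of $a_R^2/t+t/c_R^2$ over $t\ge\rho\omega$. So it is the almost surely unique minimizer of $E(a_R^2/w)$ subject to $w\ge\rho\omega$ and $Ew=1$. If $R=\Psi(S)$, Lemma \ref{L1} therefore gives
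\[
T(\Psi(R))\le\tr\{K_R\Psi(R)\}=E(a_R^2/w_R)\le E(a_R^2/w_S)=T(R).
\]
Equality forces $w_R=w_S$ almost surely, and then $\Psi(R)=R$. Thus $T$ is nonincreasing along the iterates after the first step. By compactness and continuity, a limit point $R$ lies in the range of $\Psi$ and has $T(\Psi(R))=T(R)$. It is therefore a fixed point.

Now let $R$ be a fixed point. Lemma \ref{L1}(b) gives $\Phi(R)\le T(R)$. From $1=Ew_R\le\rho+c_R\Phi(R)^{1/2}$ we get
\[
a_R/w_R\le1/c_R\le T(R)^{1/2}/(1-\rho).
\]
Lemma \ref{L1}(b) then gives $T(R)\le\Phi(S)^{1/2}T(R)^{1/2}/(1-\rho)$ for every $S\succ0$. This proves \eqref{cert}.
\done

Condition (C1) and the identity $\|X\|_F^2=\sum_{k\le p}\|Xv_k\|^2$, for an orthonormal basis $(v_k)$, imply
\begin{equation}\label{mom}
E\|Xv\|^{2k}\le2\,k!\,b_2^k\quad(\|v\|=1),\qquad E\|X\|_F^{2k}\le2\,k!\,(b_2p)^k .
\end{equation}

\begin{lemma}\label{L3}
(a) Let $P\in\cN(\tau)$ with $\tau\le1$. Then $E_P|g|\le2E|g|$ and $|E_Pg-Eg|\le(\tau Eg^2)^{1/2}$ for every square-integrable $g$. If $\tau$ is below a positive constant, then $\beta_P$ is unique and $\|\beta_P-\beta_0\|\le C\tau^{1/2}$.

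(b) Draw $N$ subjects from $P\in\cN(\tau_n)$, where $\tau_n\to0$. Retain them independently with probabilities $\pi_i=\pi(X_i,Y_i)\in[s/N,1]$, where $p=o(s)$. For symmetric $W$ with $\|W\|\le1$,
\[
\Big\|\frac1N\sum_i\frac{\delta_i}{\pi_i}X_i^TWX_i-E(X^TWX)\Big\|=o_P(1),
\]
with probability bounds that do not depend on $\pi(\cdot)$ or $W$.
\end{lemma}

\pf{Lemma \ref{L3}}
The density $f=dP/dP_0$ satisfies $f\le2$ and $E(f-1)^2=Ef^2-1\le\tau$. This gives the two inequalities. Apply the second to $\|Xv\|^2$ and $v^TX^T\eps$, and use $E_P(X^TX)(\beta_P-\beta_0)=E_P(X^T\eps)$. This completes (a).

For (b), fix a unit vector $v$ and put $Z_i=\delta_iv^TX_i^TWX_iv/(N\pi_i)$. By \eqref{mom}, $\sum_iE_P|Z_i|^k\le k!\,C^ks^{1-k}$ for $k\ge2$. By Bernstein's inequality, $\sum_iZ_i$ deviates from its mean by more than $t\le1$ with probability at most $2e^{-cst^2}$. Take a union bound over a $1/4$-net of the sphere with at most $9^p$ points. Finally, (a) replaces $E_P(X^TWX)$ by $E(X^TWX)$ with error $O(\tau_n^{1/2})$.
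\done

\subsection*{Proofs of the theorems}

\pf{Theorem \ref{risk}}
Condition on a pilot for which $\hat R$ lies in the compact set. All bounds below are uniform over such pilots. Write $H=H_{\hat R}$, $\psi=\psi_{\hat R}$ and $\bar w=\min(\hat w,n'/r)$, and put
\[
\psi'=H^{-1}X^T\hat R^{-1}(Y-X\beta_P),\qquad \xi_i=\delta_i\psi_i'/(r\bar w_i).
\]
By Lemma \ref{L3}(b) with $s=\rho r$, we have $\hat\beta-\beta_P=(I+\Delta)\sum_{i>r_1}\xi_i$ with $\|\Delta\|=o_P(1)$. From \eqref{mom}, (C3) and Lemma \ref{L3}(a),
\[
E\|\psi\|^4+E\|\psi'\|^4\le Cp^2,\qquad E\|\psi'-\psi\|^2\le C\tau_np,\qquad E(\psi'\psi'^T)\preceq CI .
\]

Under $P$ the $\xi_i$ are independent and centred. The sum $r\sum_i\|\xi_i\|^2$ has mean $E_P(\|\psi'\|^2/\bar w)=O(p)$ and variance at most $r^{-1}E_P(\|\psi'\|^4/\bar w^3)\le Cp^2/r$. The sum $r\sum_{i\ne j}\xi_i^T\xi_j$ has mean zero and variance at most $2\|E_P(\psi'\psi'^T/\bar w)\|_F^2\le Cp$. Hence
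\[
r\|\hat\beta-\beta_P\|^2=E_P(\|\psi'\|^2/\bar w)+o_P(p).
\]
Replacing $E_P$ by $E$, and then $\psi'$ by $\psi$, costs $O(\tau_n^{1/2}p)$. Replacing $\bar w$ by $\hat w$ costs $O(pr/n')$, because $0\le1/\bar w-1/\hat w\le r/n'$. This proves the expansion.

By the Cauchy--Schwarz inequality, $E(\|\psi\|^2/\hat w)\ge(E\|\psi\|)^2/E\hat w$. Moreover,
\[
\big|\|\psi\|-a_{\hat R}(\eps)\big|\le C\|\eps\|\,\|XH^{-2}X^T-E(XH^{-2}X^T)\|^{1/2}.
\]
So (C2) gives $E\|\psi\|=\Phi(\hat R)^{1/2}+o(p^{1/2})$, which proves the lower bound.

By \eqref{mom}, $R\mapsto K_R/p$ is bounded and Lipschitz on compact sets, uniformly in $n$. Since $|a_R(e)-a_S(e)|\le\|K_R-K_S\|^{1/2}\|e\|$, the last assertion follows.
\done

\pf{Theorem \ref{fix}}
Put $w=a_R/Ea_R$. Since $a_R$ does not depend on the scale of $R$, we may rescale so that $R=E(\eps\eps^T/w)$. Lemma \ref{L1}(b) gives
\[
\Phi(R)=E(a_R^2/w)\le E(a_Sa_R/w)\le\{\Phi(S)\Phi(R)\}^{1/2}
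\]
for all $S\succ0$. This proves (a). Part (b) is Lemma \ref{L2} with $\omega=1$.
\done

\pf{Theorem \ref{sep}}
(a) Put $\zeta=\Gamma^{-1/2}\eps$ and $W=\Gamma^{1/2}R^{-1}\Gamma^{1/2}$. By \eqref{phisep}, we must minimize $F(W)=E\|W\zeta\|$ subject to $\tr W=1$. The function $F$ is convex and positive on the compact set $\{W\succeq0,\ \tr W=1\}$, and it has a minimizer there.

Suppose that a minimizer has $Wv=0$ for a unit vector $v$. Since $W\zeta\ne0$ almost surely, dominated convergence gives
\[
F(W+tvv^T)=E\{\|W\zeta\|^2+t^2(v^T\zeta)^2\}^{1/2}=F(W)+o(t)\qquad(t\downarrow0).
\]
The trace is $1+t$, so normalizing lowers $F$, a contradiction. Hence every minimizer is positive definite.

If $W_1$ and $W_2$ are minimizers, so is their average. Equality in the triangle inequality then makes $\zeta$ almost surely an eigenvector of $W_1^{-1}W_2$. There are finitely many eigenspaces, and proper subspaces have probability zero. So $W_1^{-1}W_2$ is a multiple of $I$, and $W_1=W_2$.

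Let $R_*$ be the corresponding working matrix. Put $w=a_{R_*}/Ea_{R_*}$ and $S=E(\eps\eps^T/w)$. This matrix is finite because $K_{R_*}\succ0$, and it is positive definite. By Lemma \ref{L1},
\[
\Phi(S)\le T(S)\le\tr(K_{R_*}S)=\Phi(R_*).
\]
Uniqueness gives $S\propto R_*$, which is \eqref{fp}. Conversely, every solution of \eqref{fp} is a minimizer by Theorem \ref{fix}(a).

(b) In a suitable orthonormal basis, $\zeta_j=\lambda_j^{1/2}g_j$, where the law of $g$ is orthogonally invariant. The law of $\zeta$ is unchanged by sign changes of coordinates and by exchanges of coordinates with equal $\lambda_j$. By uniqueness, $W=\operatorname{diag}(1/\lambda_j^*)$, with $\lambda_j^*=\lambda_k^*$ when $\lambda_j=\lambda_k$. Put
\[
s_j=\lambda_j^{1/2}/\lambda_j^*,\qquad L=\Big(\sum_ls_l^2g_l^2\Big)^{1/2},\qquad N(s)=EL,\qquad d_j=E(g_j^2/L).
\]
Equation \eqref{fp} says that $\lambda_j^*=\gamma\lambda_jd_j$ for some $\gamma>0$. Hence $\partial_jN(s)=s_jd_j=\gamma^{-1}\lambda_j^{-1/2}$.

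The function $N$ is convex and symmetric. So $(s_j-s_k)(\partial_jN-\partial_kN)\ge0$, and $\partial_jN=\partial_kN$ if $s_j=s_k$. It follows that $\lambda_j>\lambda_k$ implies $s_j<s_k$. For such a pair, let $L'$ be $L$ with $g_j$ and $g_k$ exchanged. Then $L'^2-L^2=(s_k^2-s_j^2)(g_j^2-g_k^2)$, and so
\[
d_j-d_k=\tfrac12E\{(g_j^2-g_k^2)(1/L-1/L')\}>0 .
\]
Thus $\lambda_j^*/\lambda_j>\lambda_k^*/\lambda_k$, which gives all the assertions of (b).
\done

\pf{Theorem \ref{price}}
Fix $S\succ0$, and put $U=a_S(\eps)$ and $V=a_{R_0}(\eps)$. Lemma \ref{L1}(b) with $w=1$ gives $EV^2\le E(UV)$, that is, $E(V-U/2)^2\le EU^2/4$. By Lemma \ref{L1}(c),
\[
EV\le\tfrac12EU+\tfrac12(EU^2)^{1/2}\le\tfrac12(1+\sqrt\kappa)\,EU .
\]
Taking the infimum over $S$ proves the bound.

For equality, take the law \eqref{ex} with $q=1/\kappa$. Then
\[
E|v^T\eps|=\sqrt q\,|v^Tu_1|+\sqrt{1-q}\,|v^Tu_2|\ge\sqrt q\,\|v\|,
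\]
with equality at $v=u_1$. So this law has the required $\kappa$. Choose $\varphi\in(0,\pi/4)$ with $\cos2\varphi=\sqrt q$. Let the columns of $X$ be independent $N(0,\Gamma)$ vectors, where $\Gamma=\cos^2\!\varphi\,u_1u_1^T+\sin^2\!\varphi\,u_2u_2^T$. For $R^{-1}=u_1u_1^T+tu_2u_2^T$, formula \eqref{phisep} gives
\[
\{\Phi(R)/p\}^{1/2}=\frac{\cos2\varphi\cos\varphi+t\sin2\varphi\sin\varphi}{\cos^2\varphi+t\sin^2\varphi}.
\]
This equals $\cos\varphi$ at $t=1$, where $R=R_0$. It tends to $\cos2\varphi/\cos\varphi$ as $t\to0$. The ratio of the two values is $\cos^2\varphi/\cos2\varphi=(1+\sqrt\kappa)/2$.
\done

\pf{Theorem \ref{alg}}
Apply Lemma \ref{L3}(b) with $N=s=r_1$ to a basis of the symmetric $m\times m$ matrices. This gives
\begin{equation}\label{gram}
\sup_{\|W\|\le1}\Big\|r_1^{-1}\sum_{i\le r_1}X_i^TWX_i-E(X^TWX)\Big\|=o_P(1),
\end{equation}
with the supremum over symmetric $W$. The vector $r_1^{-1}\sum_iX_i^T(Y_i-X_i\beta_P)$ has mean square $O(p/r_1)$. Hence $\|\tilde\beta-\beta_0\|=o_P(1)$, and \eqref{gram} gives $r_1^{-1}\sum_i\|e_i-\eps_i\|^2=o_P(1)$.

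Chebyshev's inequality and Lemma \ref{L3}(a) now give
\begin{equation}\label{lln}
r_1^{-1}\sum_ie_ie_i^T=R_0+o_P(1),\qquad
\sup_{\|D\|\le1}\Big|r_1^{-1}\sum_i\|De_i\|-E\|D\eps\|\Big|=o_P(1).
\end{equation}
The supremum is over $m\times m$ matrices. It is handled by a finite net, since $\|De\|$ is $\|e\|$-Lipschitz in $D$. In particular, the empirical value of $\kappa$ converges to $\kappa$. By Lemma \ref{L2}, $R_0/(2\kappa)\preceq\hat R\preceq2R_0/\rho$ with probability tending to one.

For symmetric $W$ we have $\tr\{WE(XH_R^{-2}X^T)\}=\tr\{H_R^{-2}E(X^TWX)\}$, and the same holds for the empirical law. So \eqref{gram} gives $\|\hat K_R-K_R\|=o_P(p)$. With \eqref{lln}, this gives $\hat\Phi(R)-\Phi(R)=o_P(p)$. Both statements hold uniformly on compact sets of positive definite matrices.

Let $S$ be a population fixed point from Lemma \ref{L2}, with $\omega=1$ and with some $\rho'\in(0,1)$ in place of $\rho$. It lies in a compact set that does not depend on $n$. Applying \eqref{cert} to the empirical and the population laws,
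\[
\Phi(\hat R)=\hat\Phi(\hat R)+o_P(p)\le\frac{\hat\Phi(S)}{(1-\rho)^2}+o_P(p)\le\frac{\Phi_*}{(1-\rho)^2(1-\rho')^2}+o_P(p).
\]
Since $\rho'$ is arbitrary, $\Phi(\hat R)\le(1-\rho)^{-2}\Phi_*+o_P(p)$.

Let $w_0=\rho+(1-\rho)a_{\hat R}(\eps)/\Phi(\hat R)^{1/2}$. The preceding estimates give
\[
|\hat w-w_0|\le o_P(1)\|\eps\|+O_P(1)\|X(\tilde\beta-\beta_0)\|,
\]
where the factors depend only on the pilot. Hence $E(\hat w-w_0)^2=o_P(1)$. Since $\hat w,w_0\ge\rho$ and $E\|\psi_{\hat R}\|^4=O_P(p^2)$,
\[
E(\|\psi_{\hat R}\|^2/\hat w)=E(a_{\hat R}^2/w_0)+o_P(p)\le\Phi(\hat R)/(1-\rho)+o_P(p).
\]
Theorem \ref{risk} now gives the risk bound.

Finally, $E_P\hat w=1+o_P(1)$ and $E_P\hat w^2=O_P(1)$. Given the pilot, $\sum_{i>r_1}\delta_i$ therefore has mean $rE_P\min(\hat w,n'/r)=r\{1+o_P(1)\}$. Its variance is at most its mean, and $r_1=o(r)$.
\done

\pf{Theorem \ref{minimax}}
\emph{Upper bound.} Run Algorithm 2 with $(1-\rho)r$ in place of $r$, and stop sampling if $\lfloor r\rfloor$ subjects have been retained. This is a sequential scheme within the budget. Consider any sequence $P_n\in\cN(\tau_n)$ with $\tau_n\to0$. By Theorem \ref{alg}, the stop occurs with probability tending to zero, and the expected truncated loss has limit superior at most $(1-\rho)^{-4}$. A diagonal argument gives $\lim_{\tau\to0}\limsup_n\mathcal R_n(\tau,M)\le(1-\rho)^{-4}$. Let $\rho\to0$.

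\medskip
\emph{Lower bound.} The idea is to build a submodel in which no subject carries much more information than a typical one retained by Algorithm 2. By subtracting $X\beta_0$ from $Y$ we may assume that $\beta_0=0$. By passing to subsequences we may assume that either $p^2=o(r)$ or $\log(n/r)=o(r/p)$. Fix $\rho$, a small $\tau$, a large $A$ and a small $\eta$. The constants $C$ below do not depend on $\tau$, $A$ or $\eta$.

\medskip
\emph{Step 1: the submodel.} Apply Lemma \ref{L2} with $\omega(e)=(1+\|e\|)/E(1+\|\eps\|)$, and let $R$ be a fixed point. Write $H=H_R$ and $T=T(R)$, and put
\[
h(y)=R^{-1}y/w_R(y),\qquad \bar h=Eh(Y).
\]
Then $\|h\|\le C$, $\|H^{-1}\|\le C$ and $\Phi_*\le T\le Cp$. The fixed-point equation says that $E\{Yh(Y)^T\}=I_m$.

Let $G$ be the set of matrices $x$ with
\[
\|x\|^2\le(b_2+1)p,\qquad \|xH^{-2}x^T-E(XH^{-2}X^T)\|\le\eta p .
\]
By (C1) and (C2), $P_0(X\in G)\to1$. By \eqref{cert}, for all $x\in G$ and all $y$,
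\begin{equation}\label{flat}
\|H^{-1}x^Th(y)\|^2\le\frac{a_R(y)^2}{w_R(y)^2}+C\eta p\le\frac{T}{(1-\rho)^2}+C\eta p .
\end{equation}

Choose a smooth $\phi:\mathbb R^m\to[0,1]$ with $\phi=1$ on $\|u\|\le\eta$, $\phi=0$ on $\|u\|\ge2\eta$, and $\|\nabla\phi\|\le2/\eta$. Define
\[
g(u,y)=\phi(u)^2\Big\{1+\frac{u^Th(y)}{1-u^T\bar h}\Big\},
\]
with $g=0$ for $\|u\|\ge2\eta$. For $\|u\|\le2\eta$, the term in braces is $1+O(\eta)$, and
\begin{equation}\label{mean}
E\{(Y-u)g(u,Y)\}=\phi(u)^2\Big\{-u+\frac{u-u\,u^T\bar h}{1-u^T\bar h}\Big\}=0 .
\end{equation}

For $\theta\in\Theta=[-Ar^{-1/2},Ar^{-1/2}]^p$, let $P_\theta$ have density
\[
f_\theta(x,y)=1_G(x)\,g(x\theta,y)/c_\theta
\]
with respect to $P_0$, where $c_\theta$ is the normalizing constant. By (C1),
\begin{equation}\label{tail}
\sup_{\theta\in\Theta}P_0(\|X\theta\|>\eta)\le2\exp\{-\eta^2r/(b_2A^2p)\}\to0 .
\end{equation}
Hence $c_\theta\ge1-C\eta$ and $f_\theta\le1+C\eta$ for large $n$. By \eqref{mean}, $E_\theta(Y\mid X)=X\theta$. So $P_\theta\in\cN(\tau)$ and $\beta_{P_\theta}=\theta$, provided that $\eta$ is small enough.

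\medskip
\emph{Step 2: the score.} On $\{f_\theta>0\}$ the score is
\[
s=\nabla_\theta\log f_\theta=t-E_\theta t,\qquad t=x^T(\nabla_u\log g)(x\theta,y).
\]
Direct differentiation shows that $g\|\nabla_u\log g\|^2\le C\eta^{-2}$ wherever $g>0$. It also shows that $\nabla_u\log g=h(y)+O(\eta)$ for $\|u\|\le\eta$. The first fact gives $E_\theta(tt^T)\preceq C\eta^{-2}E(X^TX)$, and therefore
\begin{equation}\label{op}
E_\theta(ss^T)\preceq C\eta^{-2}I,\qquad \|E_\theta t\|\le C/\eta .
\end{equation}
The second fact, \eqref{flat} and $p\to\infty$ show that, for large $n$,
\begin{equation}\label{B}
\|H^{-1}s\|^2\le B:=(1-\rho)^{-2}T+C\eta p\qquad\text{if }x\in G\text{ and }\|x\theta\|\le\eta .
\end{equation}
The remaining subjects contribute
\[
\nu:=\sup_\theta E_\theta\big(\|H^{-1}s\|^2\,1_{\{\|X\theta\|>\eta\}}\big)\le C\eta^{-2}p\,\sup_\theta P_0(X\in G,\ \|X\theta\|>\eta).
\]
If $p^2=o(r)$, then $\|x\theta\|\le CAp/\sqrt r\to0$ on $G$, so $\nu=0$ eventually. If $\log(n/r)=o(r/p)$, we use \eqref{tail}. In both cases $n\nu=o(rp)$.

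\medskip
\emph{Step 3: the information in the record.} Give $\theta$ the product of cosine-squared densities on $\Theta$. This prior vanishes on the boundary, and its score $\ell_0$ has covariance at most $CrA^{-2}I$. Let $\mathbb E$ denote expectation over the prior, the data and the randomization.

Take any admissible scheme and estimator, and project $\hat\beta$ on $\Theta$. This does not increase the loss. Let $s_i$ be the score of subject $i$. The estimator is a function of the data and the randomization alone. Integration by parts in $\theta$ therefore gives
\begin{equation}\label{vt}
\mathbb E\Big\{(\hat\beta-\theta)^TH^{-1}\Big(\ell_0+\sum_{i=1}^ns_i\Big)\Big\}=\tr H^{-1}=T .
\end{equation}
Given $\theta$ and $\mathcal F_i$, the later record is independent of $(X_i,Y_i)$. Hence $s_i$ may be replaced in \eqref{vt} by
\[
\ell_i=\mathbb E(s_i\mid\theta,\mathcal F_n)=\mathbb E(s_i\mid\theta,\mathcal F_i).
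\]
The vectors $\ell_0,\dots,\ell_n$ are martingale differences, so they are orthogonal.

Condition on $\theta$ and $\mathcal F_{i-1}$, and put $\bar\pi_i=E_\theta\pi_i(X,Y)$. Since $E_\theta s=0$,
\[
\ell_i=\delta_is_i-(1-\delta_i)\frac{E_\theta(\pi_is)}{1-\bar\pi_i},
\]
where the second term is absent if $\bar\pi_i=1$. By \eqref{op} and the Cauchy--Schwarz inequality,
\[
\|E_\theta(\pi_is)\|^2\le C\eta^{-2}\operatorname{var}_\theta(\pi_i)\le C\eta^{-2}\bar\pi_i(1-\bar\pi_i).
\]
Together with \eqref{B}, this gives
\[
\mathbb E(\|H^{-1}\ell_i\|^2\mid\theta,\mathcal F_{i-1})\le\bar\pi_i(B+C\eta^{-2})+\nu .
\]
The budget gives $\sum_i\mathbb E\bar\pi_i\le r$. Applying the Cauchy--Schwarz inequality to \eqref{vt}, we obtain
\[
T^2\le r\,\mathbb E\|\hat\beta-\theta\|^2\,\{(1-\rho)^{-2}T+C\eta p+CpA^{-2}+o(p)\}.
\]
Since $T\ge\Phi_*\ge cp$,
\[
\frac{r\,\mathbb E\|\hat\beta-\theta\|^2}{\Phi_*}\ge\{(1-\rho)^{-2}+C\eta+CA^{-2}+o(1)\}^{-1}.
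\]

The normalized loss of the projected estimator is at most $4A^2p/\Phi_*\le CA^2$. So truncation at $M\ge CA^2$ does not affect it. The maximum risk is at least the Bayes risk. Letting $n\to\infty$ and then $\eta\to0$, we find that for all such $M$ and all small $\tau$,
\[
\liminf_n\mathcal R_n(\tau,M)\ge\{(1-\rho)^{-2}+CA^{-2}\}^{-1}.
\]
Let $\tau\to0$ and $M\to\infty$, then $A\to\infty$, and finally $\rho\to0$.
\done

\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}
\small
\item Barnes, L. P., Han, Y. \& \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item Chiba, H. \& Morikawa, K. (2026). Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288.
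\item Cohen, M. B. \& Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. \emph{Proc. 47th ACM Symposium on Theory of Computing}.
\item Gill, R. D. \& Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Han, H. \& Fu, L. (2023). Optimal subsampling algorithm for the marginal model with large longitudinal data. arXiv:2311.08812.
\item Kiefer, J. \& Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.
\item Kim, J. K. \& Skinner, C. J. (2013). Weighting in survey analysis under informative sampling. \emph{Biometrika} 100, 385--398.
\item Kolossov, G., Montanari, A. \& Tandon, P. (2023). Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.
\item Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63, 207--212.
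\item Li, C., Zhang, J. \& Yuan, X. (2025). Optional subsampling for generalized estimating equations in growing-dimensional longitudinal data. arXiv:2508.20803.
\item Li, C., Zhang, J. \& Yuan, X. (2026). Optimal Poisson subsampling for quantile regression with large-scale longitudinal data. arXiv:2606.23363.
\item Liang, K.-Y. \& Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.
\item Ma, P., Mahoney, M. W. \& Yu, B. (2015). A statistical perspective on algorithmic leveraging. \emph{J. Mach. Learn. Res.} 16, 861--911.
\item Robins, J. M., Rotnitzky, A. \& Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\item Su, M., Wang, Q. \& Wang, R. (2023). A moment-assisted approach for improving subsampling-based MLE with large-scale data. arXiv:2309.09872.
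\item Ting, D. \& Brochu, E. (2018). Optimal subsampling with influence functions. \emph{Advances in Neural Information Processing Systems} 31.
\item Wang, H. \& Kim, J. K. (2022). Maximum sampled conditional likelihood for informative subsampling. \emph{J. Mach. Learn. Res.} 23.
\item Wang, H., Zhu, R. \& Ma, P. (2018). Optimal subsampling for large sample logistic regression. \emph{J. Amer. Statist. Assoc.} 113, 829--844.
\item Wang, L. (2011). GEE analysis of clustered binary data with diverging number of covariates. \emph{Ann. Statist.} 39, 389--417.
\item Wang, L. \& Xi, N. M. (2026). Optimal subsampling beyond first order: pooling with a self-sizing pilot. arXiv:2612.11341.
\item Wang, Z., Wang, H. \& Ravishanker, N. (2023). Subsampling in longitudinal models. \emph{Methodol. Comput. Appl. Probab.} 25, 35.
\item Xie, M. \& Yang, Y. (2003). Asymptotics for generalized estimating equations with large cluster sizes. \emph{Ann. Statist.} 31, 310--347.
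\item Yu, J., Wang, H., Ai, M. \& Zhang, H. (2022). Optimal distributed subsampling for maximum quasi-likelihood estimators with massive data. \emph{J. Amer. Statist. Assoc.} 117, 265--276.
\end{list}

\end{document}
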